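\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\inner}[2]{( #1 , #2 )}
\newcommand{\diff}[1]{\,\mathrm{d}#1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Optimal complexity of truncated SPI]{Optimal complexity of a truncated
stochastic proximal iteration in Hilbert space}
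\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic proximal iteration is more stable than the stochastic gradient
method, but each of its steps requires many gradients of the same sample. We
determine when this pays off, and whether any other use of these gradients could
do better. The samples are smooth, strongly convex functions on a Hilbert space
with condition number $\kappa$, and the variance of their gradients is bounded
only at the minimum. For every bound $K$ on the number of gradients per sample,
we find the least number of samples and the least total number of gradients that
give a prescribed accuracy, up to universal constants. A proximal iteration with
a truncated inner solver attains both at once. When the noise is small and $K$ is
large, it is cheaper by a factor of order $\sqrt{\kappa}$ than every method that
uses each sample once, with the inner solves included in the cost. The lower
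bound rests on an exact result: for quadratic problems without noise at the
minimum, the minimax relative error with $n$ samples is the $n$th power of the
Chebyshev bound for one sample. This holds for randomized methods that may
revisit their samples in any order. The hard problems are built from free
products of matrices.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space. The subject of this paper is the cost of
approximating
\begin{equation*}
  w^* = \argmin_{w \in H} F(w), \qquad F(w) = \E_{\xi}[f(w,\xi)],
\end{equation*}
from independent samples $\xi^1, \xi^2, \dots$. In regularized supervised
learning, for example, $f(w,\xi)$ is a convex loss on the data $\xi$ plus
$\frac{\mu}{2}\|w\|^2$. Each $f(\cdot,\xi)$ is then $\mu$-strongly convex. If its
gradient has Lipschitz constant $L$, the ratio $\kappa = L/\mu$ measures the
stiffness of the problem, and it is often very large.

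The stochastic gradient method (SGD) takes one explicit Euler step per sample,
\begin{equation*}
  w^{k+1} = w^k - \alpha_k \nabla f(w^k,\xi^k),
\end{equation*}
and needs $\alpha_k \lesssim 1/L$ to be stable. The stochastic proximal iteration
(SPI) takes an implicit step,
\begin{equation}\label{eq:SPI}
  w^{k+1} = w^k - \alpha_k \nabla f(w^{k+1},\xi^k),
\end{equation}
and has no such restriction. It has been analyzed by Bertsekas~\cite{Bertsekas},
Ryu \& Boyd~\cite{RyuBoyd}, Bianchi~\cite{Bianchi} and Asi \&
Duchi~\cite{AsiDuchi}, among others. Eisenmann, Stillfjord \&
Williamson~\cite{ESW} proved that it has the optimal asymptotic rate $1/k$ in
Hilbert space. They recommend it over SGD when special structure makes
\eqref{eq:SPI} cheap to solve.

Without such structure, \eqref{eq:SPI} has to be solved by evaluating
$\nabla f(\cdot,\xi^k)$ many times. The same effort could have gone into fresh
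samples, momentum, or further passes over old samples. An asymptotic rate cannot
tell which choice is best, since SGD also has the rate $1/k$.

Our goal is to settle this question. We allow all methods that evaluate at most
$K$ gradients of each sample. Suppose that $\|w^*\| \le R$ and
$\E_\xi[\|\nabla f(w^*,\xi)\|^2] \le \sigma^2$. We prove that the least total
number of gradients which guarantees a mean square error $\eps$ is
\begin{equation}\label{eq:intro}
  \frac{\kappa}{\min\{K,\sqrt{\kappa}\}} \ln\frac{R^2}{\eps}
  + \frac{\sigma}{\mu}\sqrt{\frac{\kappa}{\eps}}
  + \frac{\sigma^2}{\mu^2\eps},
\end{equation}
up to universal constants. For every $K$ this is attained by SPI with a truncated
inner solver, which also uses the least possible number of samples. On stiff
problems with little noise, the inner solves thus reduce the total cost, and by
as much as any method can.

The main difficulty is to show that the first term in \eqref{eq:intro} is
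necessary. Here we obtain an exact answer. For quadratic problems with
$\sigma = 0$, the best possible method runs $K$ steps of the Chebyshev iteration
on one sample, forgets everything except the current point, and restarts on the
next sample. Nothing is gained by carrying momentum from one sample to the next
or by returning to an old sample.

Several upper bounds are known for methods that reuse a sample. Richt\'arik,
Sadiev \& Demidovich~\cite{RSD} analyze exact SPI for strongly convex samples
without smoothness, and our error recursion reduces to theirs when the inner
solver is not truncated. Inexact steps were studied by Wang, Wang \&
Srebro~\cite{WWS} and Tovmasyan et al.~\cite{TMCR}. Agarwal et al.~\cite{Echo}
take $K$ steps on each batch for smooth Lipschitz losses, and Stillfjord \&
Williamson~\cite{SRKCD} take one Runge--Kutta--Chebyshev step per sample. More
recently, Novoselov et al.~\cite{NDDG} used approximate proximal steps on reused
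batches to attain minimax rates for federated problems with a common minimizer.
They leave open whether reuse is necessary in that setting.

The known lower bounds concern other classes of problems or of methods. For a
single quadratic function, the optimality of Chebyshev iteration is classical,
see Nemirovsky~\cite{Nemirovsky}. If the variance is bounded on all of $H$, then
Ghadimi \& Lan~\cite{GhadimiLan} attain the deterministic and the statistical
lower bounds with $K=1$, so reuse is not needed. If only $F$ is strongly convex,
then Woodworth \& Srebro~\cite{WS21} show that order $\kappa$ samples are
necessary even when they are seen in full. Such an argument cannot apply here,
because for $\sigma=0$ a single sample determines $w^*$. Kidambi et
al.~\cite{Kidambi} and Assran \& Rabbat~\cite{AssranRabbat} show that particular
momentum schemes fail to accelerate. Guille-Escuret et al.~\cite{GIGM} prove that
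gradient descent is exactly optimal on a class of deterministic non-convex
functions. Finally, the last two terms of \eqref{eq:intro} are related to the
finite-sum bounds of Agarwal \& Bottou~\cite{AgarwalBottou}, Lan \&
Zhou~\cite{LanZhou} and Woodworth \& Srebro~\cite{WS16}, and we derive them from
an example of the same kind. We are not aware of an earlier lower bound that
captures the dependence on $K$.

Section~\ref{section:assumptions} defines the problems and methods and states the
theorems. The lemmas are collected in Section~\ref{section:preliminaries} and
combined in Section~\ref{section:proofs}. Section~\ref{section:numerical}
evaluates the exact bound in an example, and Section~\ref{section:conclusions}
lists what remains open.

\section{Assumptions and main theorems}\label{section:assumptions}

Throughout, $(H,\inner{\cdot}{\cdot},\|\cdot\|)$ is a real, separable,
infinite-dimensional Hilbert space, identified with its dual. The samples
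$\xi^1,\xi^2,\dots$ are independent copies of a random variable $\xi$, the
real-valued function $f(w,\xi)$ is measurable in $\xi$, and $\nabla$ acts on the
first variable. A \emph{problem} consists of $f$ and the law of $\xi$. We fix
$0<\mu<L$, $\sigma \ge 0$ and $R>0$, put $\kappa = L/\mu$, and take $0$ as the
initial guess.

\begin{assumption}\label{ass:f}
  The problem has the following properties:
  \begin{itemize}
    \item Each $f(\cdot,\xi)$ is differentiable with an $L$-Lipschitz gradient.
    \item Each $f(\cdot,\xi)$ is $\mu$-strongly convex.
    \item There is a point $w^*$ with $\|w^*\| \le R$ such that $f(w^*,\xi)$ is
    integrable,
    \begin{equation*}
      \E_\xi\big[\|\nabla f(w^*,\xi)\|^2\big] \le \sigma^2
      \quad\text{and}\quad \E_\xi[\nabla f(w^*,\xi)] = 0.
    \end{equation*}
  \end{itemize}
\end{assumption}

Then $F$ is finite and $w^*$ is its unique minimizer. The problem is called
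\emph{quadratic} if each $\nabla f(\cdot,\xi)$ is affine.

Let $n,T \in \N$ and $K \in \N\cup\{\infty\}$ with $T \le nK$. An
\emph{$(n,T,K)$-method} makes $T$ calls. In call $t$ it chooses an index
$i_t \in \{1,\dots,n\}$ and a point $y_t \in H$, and it receives
\begin{equation*}
  f(y_t,\xi^{i_t}) \quad\text{and}\quad \nabla f(y_t,\xi^{i_t}).
\end{equation*}
No index may be chosen more than $K$ times. At the end it returns a point
$\hat w \in H$. All choices are measurable functions of the previous answers and
of an independent random seed. The \emph{error} of the method on a class of
problems is the supremum of $\E[\|\hat w-w^*\|^2]$ over the class.

\begin{remark}
  The case $K=1$ contains one-pass SGD with any kind of momentum, averaging,
  adaptive step sizes or batching. The case $K=2$ contains schemes that compare
  gradients of one sample at two points. A general $K$ allows explicit $K$-stage
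  Runge--Kutta schemes, and also $K$ passes over a stored data set. The points
  $y_t$ need not lie in the span of the previous gradients.
\end{remark}

The method that turns out to be optimal is the following. The solution of
\eqref{eq:SPI} minimizes
\begin{equation}\label{eq:phi}
  \phi_k(u) = \frac{\alpha_k f(u,\xi^k) + \frac12\|u-w^k\|^2}{1+\alpha_k\mu},
\end{equation}
which is $1$-strongly convex and whose gradient has the Lipschitz constant
$Q_k = (1+\alpha_k L)/(1+\alpha_k\mu)$. To such a function $\phi$, with constant
$Q \ge 1$, we apply Nesterov's accelerated method in its similar triangles form,
cf.~\cite{GasnikovNesterov}. Set $B_0=0$ and $B_j = B_{j-1}+\beta_j$, where
$\beta_j>0$ solves $Q\beta_j^2 = B_j(1+B_{j-1})$. Starting from $x_0=z_0=w$, let
\begin{equation}\label{eq:inner}
\begin{aligned}
  y_j &= \frac{B_{j-1}x_{j-1}+\beta_j z_{j-1}}{B_j}, \\
  z_j &= \frac{(1+B_{j-1})z_{j-1}+\beta_j(y_j-\nabla\phi(y_j))}{1+B_j}, \qquad
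  x_j = \frac{B_{j-1}x_{j-1}+\beta_j z_j}{B_j}.
\end{aligned}
\end{equation}
We write $\theta(s,Q) = B_s/(1+B_s)$.

A step of \emph{truncated SPI} runs \eqref{eq:inner} on $\phi_k$ from $w=w^k$ and
sets $w^{k+1}=z_{s_k}$. This costs $s_k$ calls. For $s_k=1$ it is an SGD step,
and as $s_k\to\infty$ it becomes \eqref{eq:SPI}. Given a target $\eps$, let
$\bar\sigma^2=\max\{\sigma^2,\mu^2\eps\}$, $w^1=0$ and $r_1=R^2$, and choose
\begin{equation}\label{eq:parameters}
\begin{aligned}
  \alpha_k &= \frac{\mu r_k}{\bar\sigma^2}, \qquad
  s_k = \min\big\{K, \big\lceil 3\sqrt{Q_k}\ln(\ee+\alpha_k\mu)\big\rceil\big\},\\
  r_{k+1} &= \Big(1-\theta(s_k,Q_k)\frac{\alpha_k\mu}{1+\alpha_k\mu}\Big) r_k .
\end{aligned}
\end{equation}
The method returns the first $w^{k+1}$ for which $r_{k+1}\le\eps$. All the
numbers in \eqref{eq:parameters} are deterministic.

To state the results, we abbreviate
\begin{equation*}
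  \bar K = \min\{K,\sqrt\kappa\}, \qquad \ell = \ln\frac{R^2}{\eps}, \qquad
  N = \frac{\sigma^2}{\mu^2\eps}.
\end{equation*}
The letters $c$ and $C$ denote positive universal constants, and $1/\infty=0$.

\begin{theorem}\label{theorem:main}
  Let $\kappa\ge2$, $0<\eps\le R^2/2$ and $K\in\N\cup\{\infty\}$, and put
  \begin{equation*}
    T_* = \frac{\kappa}{\bar K}\,\ell + \sqrt{\kappa N} + N, \qquad
    n_* = 1+\frac{\kappa}{K\bar K}\,\ell + N .
  \end{equation*}
  On the class of problems satisfying Assumption~\ref{ass:f}, the following holds.
  \begin{enumerate}[label=(\roman*)]
    \item Truncated SPI with the parameters \eqref{eq:parameters} is an
    $(n,T,K)$-method with $n\le Cn_*$, $T\le CT_*$ and error at most $\eps$.
    \item Every $(n,T,K)$-method with error at most $\eps$ has $n\ge cn_*$ and
    $T\ge cT_*$. This remains true if the class is restricted to quadratic
    problems.
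  \end{enumerate}
\end{theorem}

The dependence on $K$ in (ii) comes from the next theorem. Let $\gamma>0$ be
given by
\begin{equation*}
  \cosh\gamma = \frac{\kappa+1}{\kappa-1},
\end{equation*}
and let $\mathsf T_j$ be the Chebyshev polynomial of the first kind of degree
$j$, so that $\mathsf T_j(\cosh\gamma)=\cosh(j\gamma)$.

\begin{theorem}\label{theorem:exact}
  Let $n,K\in\N$, and consider the quadratic problems that satisfy
  Assumption~\ref{ass:f} with $\sigma=0$.
  \begin{enumerate}[label=(\roman*)]
    \item The least error of an $(n,nK,K)$-method is exactly
    \begin{equation*}
      R^2\,\mathsf T_K\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2n}.
    \end{equation*}
    It is attained by taking $K$ Chebyshev steps on each sample in turn.
    \item Every $(n,T,K)$-method has error at least
    $R^2\exp\big(-2T\gamma\tanh(K\gamma/2)\big)$.
  \end{enumerate}
  For $K=1$, statement (i) also holds without the restriction to quadratic
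  problems. The least error is then $R^2(\frac{\kappa-1}{\kappa+1})^{2n}$, and it
  is attained by SGD with step size $2/(L+\mu)$.
\end{theorem}

In \cite{ESW} the convexity constant is random and may vanish for some samples.
For globally Lipschitz gradients, this leads to the following larger class.

\begin{assumption}\label{ass:random}
  The first and third items of Assumption~\ref{ass:f} hold. Each $f(\cdot,\xi)$
  is $\mu_\xi$-strongly convex, where the random variable $\mu_\xi\ge0$ satisfies
  $\E_\xi[\mu_\xi]=\mu$ and $\E_\xi[\mu_\xi^2]\le\chi\mu^2$.
\end{assumption}

\begin{theorem}\label{theorem:random}
  Let $2\le\chi\le\kappa$, $0<\eps\le R^2/2$ and $K\in\N\cup\{\infty\}$. Under
  Assumption~\ref{ass:random}, the least $n$ for which some $(n,T,K)$-method has
  error at most $\eps$ is, up to universal constants,
  \begin{equation*}
    \Big(\chi+\frac{\kappa}{K^2}\Big)\ell+N .
  \end{equation*}
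  A truncated SPI that does not use the values $\mu_\xi$ attains this with at
  most $C(T_*+\sqrt{\kappa\chi}\,\ell)$ calls. This number of calls is optimal up
  to a universal constant if $K\le\sqrt{\kappa/\chi}$, and up to a factor
  $C\sqrt\chi$ in general.
\end{theorem}

The upper bounds rest on one observation. A truncated step satisfies a convex
combination of the error bound for the exact step and the error bound for not
moving at all. Truncation therefore slows the iteration down but adds no error
term.

For the lower bounds, we first reduce to methods that stay in the span of the
observed gradients. We then need a law for the samples, fixed in advance, under
which each sample is as hard as possible at whichever point the other samples
have led to. Freely independent Hessians have this property. A linear functional
that vanishes on all observed gradients, but not at $w^*$, certifies the error.
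We show that the calls to one sample multiply its norm by at most
$\cosh(K\gamma)$ in total, however they are interleaved with other calls.

\section{Preliminaries}\label{section:preliminaries}

We start with the inner solver. The potential argument below is the standard one.
Applying it at a point other than the minimizer of the subproblem is an idea from
the gradient sliding method of Lan~\cite{Lan}.

\begin{lemma}\label{lem:inner}
  Let $\phi\colon H\to\R$ be $m$-strongly convex with $m\ge1$, and let
  $\nabla\phi$ be $Q$-Lipschitz. For $s\in\N$ and $\theta=\theta(s,Q)$, the
  iteration \eqref{eq:inner} satisfies
  \begin{equation*}
    \|z_s-u\|^2 \le (1-\theta)\|w-u\|^2 + \frac{\theta}{m}\|\nabla\phi(u)\|^2
    \quad\text{for all } u\in H.
  \end{equation*}
  Moreover, $\theta\ge\tanh^2\big(s/(3\sqrt Q)\big)$.
\end{lemma}

\begin{proof}
  Let $l_j(u)=\phi(y_j)+\inner{\nabla\phi(y_j)}{u-y_j}+\frac12\|u-y_j\|^2$, so
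  that $l_j\le\phi$. The point $z_j$ minimizes
  $\beta_jl_j(u)+\frac{1+B_{j-1}}{2}\|u-z_{j-1}\|^2$, a quadratic function with
  Hessian $(1+B_j)I$. Further,
  \begin{equation*}
    B_j(x_j-y_j)=\beta_j(z_j-z_{j-1})=B_{j-1}(x_{j-1}-y_j)+\beta_j(z_j-y_j).
  \end{equation*}
  Using the Lipschitz bound, then convexity and the equation for $\beta_j$, and
  then the minimality of $z_j$, we get
  \begin{align*}
    B_j\phi(x_j)
    &\le B_j\phi(y_j)+B_j\inner{\nabla\phi(y_j)}{x_j-y_j}
      +\frac{Q\beta_j^2}{2B_j}\|z_j-z_{j-1}\|^2\\
    &\le B_{j-1}\phi(x_{j-1})+\beta_jl_j(z_j)
      +\frac{1+B_{j-1}}{2}\|z_j-z_{j-1}\|^2\\
    &\le B_{j-1}\phi(x_{j-1})+\beta_j\phi(u)
      +\frac{1+B_{j-1}}{2}\|z_{j-1}-u\|^2-\frac{1+B_j}{2}\|z_j-u\|^2.
  \end{align*}
  Summation over $j$ gives
  \begin{equation*}
    2B_s\big(\phi(x_s)-\phi(u)\big)+(1+B_s)\|z_s-u\|^2\le\|w-u\|^2.
  \end{equation*}
  Strong convexity implies $2(\phi(x_s)-\phi(u))\ge-\|\nabla\phi(u)\|^2/m$, and
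  the first claim follows.

  For the second claim, put $\delta=1/(3\sqrt Q)\le1/3$. Then
  \begin{equation*}
    \sqrt{B_j}\ge\sqrt{B_{j-1}}+\frac{\beta_j}{2\sqrt{B_j}}
    =\sqrt{B_{j-1}}+\tfrac32\delta\sqrt{1+B_{j-1}},
  \end{equation*}
  while $\sinh(t+\delta)\le\sinh t+(\ee^\delta-1)\cosh t
  \le\sinh t+\frac32\delta\cosh t$ for $t\ge0$. By induction,
  $\sqrt{B_s}\ge\sinh(s\delta)$, which is the claim.
\end{proof}

The remaining lemmas concern the lower bounds. A \emph{model} consists of a
finite-dimensional Euclidean space $X$, symmetric operators $A_1,\dots,A_M$ on
$X$ with spectra in $[\mu,L]$, and vectors $b_1,\dots,b_M,x^*\in X$ such that
\begin{equation*}
  \|x^*\|\le R,\qquad \sum_{j=1}^M(A_jx^*-b_j)=0,\qquad
  \frac1M\sum_{j=1}^M\|A_jx^*-b_j\|^2\le\sigma^2 .
\end{equation*}
We call $1,\dots,M$ the \emph{labels}. A \emph{span run} along the labels
$j_1,\dots,j_T$ is a sequence $x_1,\dots,x_{T+1}$ in $X$ with
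\begin{equation*}
  x_t\in\spn\{A_{j_s}x_s-b_{j_s} : s<t\},\qquad t=1,\dots,T+1 .
\end{equation*}

The next lemma transfers a lower bound for span runs to all methods, with no loss
in the constant. Random rotations are a standard tool for this,
see~\cite{WS16}, and the Gaussian vectors play the same role as in the reduction
to block Krylov methods by Chewi et al.~\cite{Chewi}. Taking many copies of the
model allows us to remove these vectors exactly.

\begin{lemma}\label{lem:reduction}
  Fix a model and $n,T,K$. Let $\xi^1,\dots,\xi^n$ be independent, uniformly
  distributed labels. Let $\delta(\xi^1,\dots,\xi^n)$ be the infimum of
  $\|x_{T+1}-x^*\|^2$ over all span runs along $\xi^{i_1},\dots,\xi^{i_T}$ and
  all sequences $i_1,\dots,i_T$ in which no index occurs more than $K$ times.
  Then every $(n,T,K)$-method has error at least $\E[\delta]$ on the quadratic
  problems satisfying Assumption~\ref{ass:f}.
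\end{lemma}

\begin{proof}
  Write $X=\R^d$ and take an integer $m>2d(T+1)$. Let $Y$ be the space of
  $d\times m$ matrices with the Frobenius inner product. We identify $Y$ with a
  subspace of $H$ and denote the orthogonal projection onto it by $P$. Let
  $\bb_j,\bx^*\in Y$ have first columns $b_j,x^*$ and all other columns zero. For
  an orthogonal operator $U$ on $Y$, define
  \begin{equation}\label{eq:fU}
    f_U(w,j)=\tfrac12\inner{A_j\bx}{\bx}-\inner{\bb_j}{\bx}
    +\tfrac{\mu}{2}\|w-Pw\|^2, \qquad \bx=U^{-1}Pw .
  \end{equation}
  With a uniformly distributed label, this is a quadratic problem that satisfies
  Assumption~\ref{ass:f} with $w^*=U\bx^*$. We draw $U$ from the Haar measure,
  independently of everything else, and bound the average error. Fix the samples
  and the seed, so that only $U$ is random.

  Put $y_{T+1}=\hat w$, $j_t=\xi^{i_t}$ and
  \begin{equation*}
    \bx_t=U^{-1}Py_t,\qquad \bg_t=A_{j_t}\bx_t-\bb_{j_t},\qquad
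    V_t=\spn\{\bx_s,\bg_s : s\le t\}.
  \end{equation*}
  Then $\|\hat w-w^*\|\ge\|\bx_{T+1}-\bx^*\|$. We reveal the vectors
  \begin{equation}\label{eq:revealed}
    \bx_1,\ U\bg_1,\ \bx_2,\ U\bg_2,\ \dots,\ U\bg_T,\ \bx_{T+1}
  \end{equation}
  one at a time. The answer to call $t$ is determined by $j_t$, $y_t$, $\bx_t$
  and $U\bg_t$. Each vector in \eqref{eq:revealed} is therefore the image, under
  $U$ or $U^{-1}$, of a vector determined by the earlier ones. By the invariance
  of the Haar measure and induction, $U$ is at each stage uniformly distributed
  among the orthogonal operators that agree with the images revealed so far.

  Just before $\bx_t$ is revealed, these images specify $U$ on $V_{t-1}$. Write
  $Py_t=Uv+h$ with $v\in V_{t-1}$ and $h\perp UV_{t-1}$. Both $v$ and $h$ are
  known at this stage, and $\bx_t-v=U^{-1}h$ is uniformly distributed on the
  sphere of radius $\|h\|$ in $Y\ominus V_{t-1}$. This space is not trivial,
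  since $\dim V_{t-1}\le2T$. We may thus generate a sequence with the same law as
  \eqref{eq:revealed} in the following way. Take independent standard Gaussian
  matrices $\bz_1,\dots,\bz_{T+1}\in Y$. Obtain $\bx_t-v$ by projecting $\bz_t$
  onto $Y\ominus V_{t-1}$ and scaling it to length $\|h\|$, and draw $U\bg_t$
  from its conditional law using separate randomness. In this construction
  $\bx_t\in V_{t-1}+\R\bz_t$, so that by induction
  \begin{equation}\label{eq:almostspan}
    \bx_t\in\spn\{\bg_1,\dots,\bg_{t-1},\bz_1,\dots,\bz_t\}.
  \end{equation}

  Let $p\in\R^m$ be the projection of the first coordinate vector onto the
  orthogonal complement of the $d(T+1)$ rows of $\bz_1,\dots,\bz_{T+1}$. Its first
  coordinate is $\|p\|^2$, and $\E[\|p\|^2]=1-d(T+1)/m$ by rotational symmetry.
  If $p\ne0$, define $\Pi\colon Y\to X$ by $\Pi\bx=\bx p/\|p\|^2$. Then
  \begin{equation*}
    \Pi\bz_t=0,\quad \Pi A_j=A_j\Pi,\quad \Pi\bb_j=b_j,\quad \Pi\bx^*=x^*,\quad
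    \|\Pi\|\le1/\|p\| .
  \end{equation*}
  By \eqref{eq:almostspan}, the vectors $\Pi\bx_t$ form a span run along
  $j_1,\dots,j_T$. Hence $\|\bx_{T+1}-\bx^*\|^2\ge\|p\|^2\delta$, and this also
  holds if $p=0$. The number $\delta$ depends only on the samples, which we have
  fixed. Averaging over everything, we find that the error is at least
  $(1-d(T+1)/m)\E[\delta]$. Now let $m\to\infty$.
\end{proof}

Next, we choose the spectrum of a single sample. It consists of the extremal
points of a Chebyshev polynomial, as in the classical bound. For several samples
we also need the constants for all degrees below $K$, and in particular
inequality (ii) below.

\begin{lemma}\label{lem:measure}
  Let $K\in\N$, and for $j=0,\dots,K$ put
  \begin{equation*}
    \Lambda_j=\frac{\cosh(K\gamma)\cosh(j\gamma)}{\cosh((K-j)\gamma)}
    =\frac{1}{1-\tanh(K\gamma)\tanh(j\gamma)} .
  \end{equation*}
  There is a probability measure $\rho$ with exactly $K+1$ points of support, all
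  in $[\mu,L]$, such that the following holds.
  \begin{enumerate}[label=(\roman*)]
    \item $q(0)^2\le\Lambda_j\int q^2\diff\rho$ for every polynomial $q$ with
    $\deg q\le j\le K$.
    \item $\Lambda_i\Lambda_j\le\Lambda_{i+j}$ whenever $i+j\le K$.
    \item $\Lambda_j\le\cosh^2(K\gamma)$ and
    $\ln\Lambda_j\le2j\gamma\tanh(K\gamma/2)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $h=(L-\mu)/2$ and $\lambda_l=h(\cosh\gamma-\cos(l\pi/K))$ for
  $l=0,\dots,2K-1$. These numbers take $K+1$ distinct values in $[\mu,L]$. Let
  $\rho$ be the probability measure proportional to
  $\sum_l\lambda_l^{-1}\delta_{\lambda_l}$. The polynomials
  $P_j(\lambda)=\mathsf T_j(\cosh\gamma-\lambda/h)$ satisfy
  $P_j(\lambda_l)=\cos(jl\pi/K)$ and $P_j(0)=\cosh(j\gamma)$. For $0\le i<j\le K$,
  \begin{equation*}
    \sum_{l=0}^{2K-1}\cos(il\pi/K)\cos(jl\pi/K)=0,
    \quad\text{that is,}\quad \int\lambda P_iP_j\diff\rho=0 .
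  \end{equation*}
  If $\deg q\le j$, then $q-q(0)$ is a combination of the polynomials
  $\lambda P_i$ with $i<j$. Therefore
  \begin{equation}\label{eq:reproducing}
    \int qP_j\diff\rho=q(0)\,m_j,\qquad\text{where } m_j=\int P_j\diff\rho .
  \end{equation}
  Taking $q=P_j$ gives $\int P_j^2\diff\rho=\cosh(j\gamma)m_j$. Since $P_K^2=1$
  on the support of $\rho$, we get $m_K=1/\cosh(K\gamma)$, and clearly $m_0=1$.
  Taking $q=P_1$ and using $P_{j+1}+P_{j-1}=2P_1P_j$ gives
  $m_{j+1}+m_{j-1}=2\cosh(\gamma)m_j$ for $0<j<K$. This boundary value problem
  has the unique solution
  \begin{equation*}
    m_j=\frac{\cosh((K-j)\gamma)}{\cosh(K\gamma)} .
  \end{equation*}
  The Cauchy--Schwarz inequality in \eqref{eq:reproducing} now gives (i), because
  $\Lambda_j=\cosh(j\gamma)/m_j$.

  For (ii), write $t_j=\tanh(j\gamma)$. The addition formula
  $t_i+t_j=(1+t_it_j)t_{i+j}$ yields
  \begin{equation*}
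    \Lambda_i^{-1}\Lambda_j^{-1}-\Lambda_{i+j}^{-1}=t_Kt_it_j(t_K-t_{i+j})\ge0 .
  \end{equation*}
  For (iii), note that $\Lambda_j\le\Lambda_K=\cosh^2(K\gamma)$ and that
  \begin{equation*}
    \ln\Lambda_j=\gamma\int_0^j\big(\tanh(s\gamma)+\tanh((K-s)\gamma)\big)\diff s .
  \end{equation*}
  By concavity, the integrand is at most $2\tanh(K\gamma/2)$.
\end{proof}

The following lemma is the core of the paper. Its operators are a truncation of
Voiculescu's free product of $M$ copies of $L^2(\rho)$, see~\cite{VDN}. We give
the construction in full and use no results from free probability.

\begin{lemma}\label{lem:free}
  For all $M,T,K\in\N$ there is a model with $M$ labels and $b_j=A_jx^*$ that has
  the following property. If each label $j$ occurs $k_j\le K$ times in
  $j_1,\dots,j_T$, then every span run along this sequence satisfies
  \begin{equation*}
    \|x_{T+1}-x^*\|^2\ge R^2\prod_{j=1}^M\Lambda_{k_j}^{-1} .
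  \end{equation*}
\end{lemma}

\begin{proof}
  \emph{Step 1: The model.} A \emph{word} is a finite sequence of pairs $(j,l)$,
  with a label $j$ and $l\in\{1,\dots,K\}$, in which neighbouring pairs have
  different labels. Let $X$ have an orthonormal basis $\{e_\omega\}$ indexed by
  the words of length at most $T$, including the empty word $\emptyset$. Let
  $X_j$ be spanned by the words that begin with the label $j$. Let $S_j$ be
  spanned by the words of length less than $T$ that do not begin with $j$. The
  spaces $\R e_\emptyset,X_1,\dots,X_M$ are mutually orthogonal.

  Choose an orthonormal basis $p_0=1,p_1,\dots,p_K$ of $L^2(\rho)$. For each
  basis vector $e_\omega\in S_j$, identify
  \begin{equation*}
    e_\omega,\ e_{(j,1)\omega},\ \dots,\ e_{(j,K)\omega}
    \quad\text{with}\quad p_0,\ p_1,\ \dots,\ p_K,
  \end{equation*}
  and let $A_j$ act on their span as multiplication by $\lambda$. For fixed $j$,
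  these spans are mutually orthogonal. On the remaining basis vectors, let $A_j$
  be multiplication by $\bar\mu=\int\lambda\diff\rho$. Then $A_j$ is symmetric,
  has its spectrum in $[\mu,L]$, and increases the length of a word by at most
  one. For $u,v\in S_j$ and polynomials $q,\tilde q$, the construction gives
  \begin{gather}
    \inner{q(A_j)u}{\tilde q(A_j)v}=\inner{u}{v}\int q\tilde q\diff\rho,
    \label{eq:free1}\\
    q(A_j)u-\Big(\int q\diff\rho\Big)u\in X_j. \label{eq:free2}
  \end{gather}
  Finally, set $x^*=Re_\emptyset$ and $b_j=A_jx^*$.

  \emph{Step 2: A separating functional.} Given a span run, let
  \begin{equation*}
    g_t=A_{j_t}(x_t-x^*),\qquad W_t=\spn\{e_\emptyset,g_1,\dots,g_t\}.
  \end{equation*}
  Then $g_t\in A_{j_t}W_{t-1}$, so $W_t$ involves only words of length at most
  $t$. Put $u_0=e_\emptyset$ and $j_0=0$, which is not a label. For $t\ge1$, let
  $u_t$ be a unit vector spanning $W_t\ominus W_{t-1}$, or $u_t=0$ if
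  $W_t=W_{t-1}$. We prove the following by induction on $t$:
  \begin{enumerate}[label=(\alph*)]
    \item $u_s\in X_{j_s}$ for $1\le s\le t$.
    \item There is a linear functional $\varphi$ on $W_t$ with
    $\varphi(e_\emptyset)=1$ and $\varphi(g_s)=0$ for $1\le s\le t$.
  \end{enumerate}
  The functional in (b) is unique, so the functionals for different $t$ extend
  one another. Both statements are trivial for $t=0$.

  Assume that they hold for $t-1$, and put $j=j_t$. Let
  \begin{equation*}
    I=\{s: 0\le s<t,\ j_s\ne j\},\qquad k(s,r)=\#\{i: s<i\le r,\ j_i=j\}.
  \end{equation*}
  By (a), the non-zero vectors $u_s$ with $s\in I$ are orthonormal elements of
  $S_j$. For $0\le r\le t$, define the increasing subspaces
  \begin{equation*}
    G_r=\Big\{\sum_{s\in I,\,s\le r}q_s(A_j)u_s:\ \deg q_s\le k(s,r)\Big\}.
  \end{equation*}
  We have $W_r\subseteq G_r$ for all $r\le t$. Indeed, $W_0=G_0$. If $j_r\ne j$,
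  then $W_r=W_{r-1}+\R u_r$ with $r\in I$. If $j_r=j$, then
  $g_r\in A_jW_{r-1}\subseteq A_jG_{r-1}\subseteq G_r$.

  In particular $g_t\in G_t$, and \eqref{eq:free2} shows that
  $g_t\in W_{t-1}+X_j$. Each of $u_0,\dots,u_{t-1}$ either lies in $X_j$ or is
  orthogonal to it. The orthogonal projection onto $W_{t-1}^\perp$ therefore maps
  $X_j$ into itself. Hence $u_t\in X_j$, which proves (a).

  To prove (b), define a functional $\psi$ on $G_t$ by
  \begin{equation*}
    \psi(v)=\sum_{s\in I}q_s(0)\varphi(u_s)
    \quad\text{for}\quad v=\sum_{s\in I}q_s(A_j)u_s .
  \end{equation*}
  Terms with $u_s=0$ may be dropped. By \eqref{eq:free1}, the remaining ones
  satisfy $\|v\|^2=\sum_s\int q_s^2\diff\rho$. Since $k(s,t)\le K$,
  Lemma~\ref{lem:measure}(i) and the Cauchy--Schwarz inequality give
  \begin{equation}\label{eq:psibound}
    \Big(\sum_{s\in I}q_s(0)\varphi(u_s)\Big)^2
    \le\|v\|^2\sum_{s\in I}\Lambda_{k(s,t)}\varphi(u_s)^2 .
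  \end{equation}
  This shows in particular that $\psi$ is well-defined. It vanishes on
  $A_jG_{t-1}$, and hence on every $g_r$ with $r\le t$ and $j_r=j$. It agrees with
  $\varphi$ on every $u_s$ with $s\in I$. These $u_s$, together with the $g_r$ for
  which $r<t$ and $j_r=j$, span $W_{t-1}$. So $\psi=\varphi$ on $W_{t-1}$ and
  $\psi(g_t)=0$. The restriction of $\psi$ to $W_t$ is the functional required in
  (b), and the induction is complete.

  Let $Z_t=\sum_{s=0}^t\varphi(u_s)^2\ge1$ be the squared norm of $\varphi$ on
  $W_t$. From \eqref{eq:psibound} we have also obtained
  \begin{equation}\label{eq:Z}
    Z_t\le\sum_{s\in I}\Lambda_{k(s,t)}\varphi(u_s)^2 .
  \end{equation}

  \emph{Step 3: The growth caused by one label.} Fix any label $j$ and define
  $k(s,r)$ as above. Let
  \begin{equation*}
    \pi_t=\prod_{1\le r\le t,\ j_r=j}\frac{Z_r}{Z_{r-1}},\qquad
    Y_t=\frac{Z_t}{\pi_t},\qquad Y_{-1}=0 .
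  \end{equation*}
  If $j_s=j$, then $Y_s=Y_{s-1}$. Otherwise, including the case $s=0$, we have
  $\pi_s(Y_s-Y_{s-1})=\varphi(u_s)^2\ge0$. We claim that
  $\pi_t\le\Lambda_{k(0,t)}$ for all $t$. This holds for $t=0$, and neither side
  changes at a time with $j_t\ne j$. If $j_t=j$, then \eqref{eq:Z}, the claim for
  earlier times and Lemma~\ref{lem:measure}(ii) give
  \begin{equation*}
    Z_t\le\sum_{s\in I}\Lambda_{k(s,t)}\Lambda_{k(0,s)}(Y_s-Y_{s-1})
    \le\Lambda_{k(0,t)}\sum_{s=0}^t(Y_s-Y_{s-1})=\Lambda_{k(0,t)}Y_t .
  \end{equation*}
  This proves the claim, and so $\pi_T\le\Lambda_{k_j}$.

  Each ratio $Z_r/Z_{r-1}$ belongs to exactly one label, and $Z_0=1$. Therefore
  $Z_T\le\prod_j\Lambda_{k_j}$. Since $x_{T+1}\in\spn\{g_1,\dots,g_T\}$, we
  conclude that
  \begin{equation*}
    R^2=\varphi(x_{T+1}-x^*)^2\le\|x_{T+1}-x^*\|^2\prod_{j=1}^M\Lambda_{k_j}.
    \qedhere
  \end{equation*}
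\end{proof}

\begin{remark}
  The mean objective of this model is almost perfectly conditioned. Let $E_j$ be
  the orthogonal projection onto $X_j$ and $D_j=A_j-\bar\mu I$. By construction,
  $(I-E_j)D_j(I-E_j)=0$, so $D_j=E_jD_j+(E_jD_j(I-E_j))^*$. The spaces $X_j$ are
  mutually orthogonal, and it follows that $\|\frac1M\sum_jD_j\|\le2L/\sqrt M$.
  We may also use $\bar\mu$ in place of $\mu$ in \eqref{eq:fU}. The lower bounds
  in Theorem~\ref{theorem:exact} thus persist when the condition number of $F$ is
  required to be arbitrarily close to $1$. The cost comes from the stiffness of
  the individual samples.
\end{remark}

The last lemma accounts for the noise. It uses one copy of Nesterov's tridiagonal
example~\cite{Nesterov} per label, as in the finite-sum bounds
of~\cite{AgarwalBottou,LanZhou}.

\begin{lemma}\label{lem:noise}
  Let $0<r\le R$, and let $M\in\N$ satisfy $(M-1)\mu^2r^2\le\sigma^2$. On the
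  quadratic problems satisfying Assumption~\ref{ass:f}, every $(n,T,K)$-method has
  error at least
  \begin{equation*}
    r^2\max\Big\{1-\frac{\min\{n,T\}}{M},\
    \exp\Big(-\frac{4T}{\sqrt{M(\kappa-1)}}\Big)\Big\}.
  \end{equation*}
\end{lemma}

\begin{proof}
  Define $\tau>0$ by $\cosh\tau=1+2M/(\kappa-1)$ and put $q=\ee^{-\tau}$. Then
  $\tau\le2\sqrt{M/(\kappa-1)}$. For $d>T$, let $J$ be the $d\times d$ tridiagonal
  matrix with diagonal $(2,\dots,2,2-q)$ and off-diagonal entries $-1$. Its
  spectrum lies in $[0,4]$ by Gershgorin's theorem. Let $v=a(q,q^2,\dots,q^d)$,
  with $a>0$ chosen so that $M\|v\|^2=r^2$. Since $q+q^{-1}-2=4M/(\kappa-1)$,
  \begin{equation*}
    Jv=ae_1-\frac{4M}{\kappa-1}v .
  \end{equation*}

  Let $X=(\R^d)^M$. A superscript $(j)$ places a vector or a matrix in block $j$,
  with zeros elsewhere. Set
  \begin{equation*}
    A_j=\mu I+\frac{L-\mu}{4}J^{(j)},\qquad b_j=\frac{L-\mu}{4}ae_1^{(j)},\qquad
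    x^*=(v,\dots,v).
  \end{equation*}
  The vectors $A_jx^*-b_j=\mu(x^*-Mv^{(j)})$ sum to zero and have squared norm
  $(M-1)\mu^2r^2$. As $\|x^*\|=r$, this is a model.

  In a span run, a call with label $j$ can add only the next coordinate of block
  $j$ to the coordinates in use. If $j$ occurs $k_j$ times, block $j$ of $x_{T+1}$
  therefore vanishes beyond its first $k_j$ coordinates, and
  \begin{equation*}
    \|x_{T+1}-x^*\|^2\ge\frac{r^2}{M}\sum_{j=1}^M\frac{q^{2k_j}-q^{2d}}{1-q^{2d}}
    \ge r^2\Big(\frac1M\sum_{j=1}^Mq^{2k_j}-q^{2d}\Big).
  \end{equation*}
  At most $\min\{n,T\}$ of the $k_j$ are non-zero, so the average on the right is
  at least $1-\min\{n,T\}/M$. By Jensen's inequality it is also at least
  $q^{2T/M}$. Apply Lemma~\ref{lem:reduction} and let $d\to\infty$.
\end{proof}

\section{Proofs of main theorems}\label{section:proofs}

We prove the exact result first, since the other two depend on it.

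\begin{proof}[Proof of Theorem~\ref{theorem:exact}]
  Apply Lemma~\ref{lem:reduction} to the model of Lemma~\ref{lem:free}. With
  probability at least $1-n^2/M$, the labels $\xi^1,\dots,\xi^n$ are distinct. In
  that case, every admissible choice of indices gives $k_j\le K$ for all $j$. At
  most $n$ of the $k_j$ are non-zero, and their sum is $T$.
  Lemmas~\ref{lem:free} and~\ref{lem:measure}(iii) then show that
  \begin{equation*}
    \delta\ge R^2\max\big\{\cosh(K\gamma)^{-2n},\
    \exp\big(-2T\gamma\tanh(K\gamma/2)\big)\big\}.
  \end{equation*}
  Letting $M\to\infty$ proves (ii) and the lower bound in (i).

  For the upper bound, a quadratic problem with $\sigma=0$ has
  $\nabla f(w,\xi)=A_\xi(w-w^*)$ almost surely, where $A_\xi$ is symmetric with
  spectrum in $[\mu,L]$. Take $K$ gradient steps on the sample $\xi^k$, with the
  reciprocals of the zeros of $P_K$ from the proof of Lemma~\ref{lem:measure} as
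  step sizes. This multiplies $w^k-w^*$ by $P_K(A_{\xi^k})/P_K(0)$, an operator of
  norm at most $1/\cosh(K\gamma)$. Doing so for $k=1,\dots,n$ proves (i).

  If $K=1$, the step size is $2/(L+\mu)$. Also for non-quadratic $f$, the map
  $I-\frac{2}{L+\mu}\nabla f(\cdot,\xi)$ reduces the distance to the minimizer of
  $f(\cdot,\xi)$ by the factor $\frac{\kappa-1}{\kappa+1}$,
  see~\cite[Theorem~2.1.15]{Nesterov}. For $\sigma=0$ this minimizer is almost
  surely $w^*$, which gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
  \emph{Lower bounds.} Consider an $(n,T,K)$-method with error at most $\eps$ on
  the quadratic problems. These include the problems with zero variance, so
  Theorem~\ref{theorem:exact}(ii) applies, with $K'=\min\{K,T\}$ in place of $K$.
  From $1+\gamma^2/2\le\cosh\gamma$ we get $\gamma^2\le4/(\kappa-1)\le8/\kappa$,
  and so
  \begin{equation*}
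    2\gamma\tanh(K'\gamma/2)\le\min\{K\gamma^2,2\gamma\}\le8\bar K/\kappa .
  \end{equation*}
  Hence $T\ge\kappa\ell/(8\bar K)$ and $n\ge T/K\ge\kappa\ell/(8K\bar K)$. Next,
  use Lemma~\ref{lem:noise} with $r^2=2\eps$ and $M=1+\lfloor N/2\rfloor\ge N/2$.
  It gives
  \begin{equation*}
    \min\{n,T\}\ge\frac M2\ge\frac N4,\qquad
    T\ge\frac{\ln2}{4}\sqrt{M(\kappa-1)}\ge\frac{\ln 2}{8}\sqrt{\kappa N}.
  \end{equation*}
  Together with $n\ge1$, these inequalities prove (ii).

  \emph{The error of truncated SPI.} Replacing $\sigma$ by $\bar\sigma$ enlarges
  the class and replaces $N$ by $\max\{N,1\}$. This changes $n_*$ and $T_*$ by at
  most a universal factor, because $\kappa\ell/\bar K\ge\sqrt\kappa\ln2$. We may
  therefore assume that $\sigma=\bar\sigma$ and $N\ge1$.

  Write $a_k=\alpha_k\mu=r_k/(N\eps)$ and $\theta_k=\theta(s_k,Q_k)$. We show by
  induction that $\E[\|w^k-w^*\|^2]\le r_k$, which holds for $k=1$. By
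  \eqref{eq:phi},
  \begin{equation*}
    (1+a_k)\nabla\phi_k(w^*)=\alpha_k\nabla f(w^*,\xi^k)-(w^k-w^*).
  \end{equation*}
  The first term has mean zero and is independent of the second. Since
  $\alpha_k^2\sigma^2=a_kr_k$, Lemma~\ref{lem:inner} with $m=1$ and $u=w^*$ yields
  \begin{equation*}
    \E\big[\|w^{k+1}-w^*\|^2\big]
    \le(1-\theta_k)r_k+\theta_k\frac{r_k+a_kr_k}{(1+a_k)^2}=r_{k+1}.
  \end{equation*}
  The output thus has error at most $\eps$. It remains to count the steps and the
  calls.

  \emph{Progress in one step.} Let $\Delta_k=\ln(a_k/a_{k+1})$ and
  $t_k=s_k/(3\sqrt{Q_k})$. We have
  $\ee^{-\Delta_k}=1-\theta_k+\theta_k/(1+a_k)$ and $\tanh^2t_k\le\theta_k\le1$.
  Using $\tanh^2t\ge\frac12\min\{t^2,1\}$ and $1-\tanh^2t\le4\ee^{-2t}$, we get
  \begin{gather}
    \Delta_k\ge\frac{\theta_ka_k}{1+a_k}\ge\tfrac14\min\{a_k,1\}\min\{t_k^2,1\},
    \label{eq:progress1}\\
    \frac{1}{1+a_k}\le\ee^{-\Delta_k}\le4\ee^{-2t_k}+\frac1{1+a_k}.
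    \label{eq:progress2}
  \end{gather}
  The sequence $a_k$ decreases from $a_1=\ee^\ell/N$, and step $k$ is taken only
  if $a_k>1/N$.

  \emph{Steps with $a_k>1$.} By \eqref{eq:progress2}, such a step has
  $a_{k+1}\ge1/2$. The sum of $\Delta_k$ over these steps is thus at most
  $\ell+\ln2\le2\ell$. The choice of $s_k$ gives $t_k\le\ln(\ee+a_k)+1/3$, and so
  $\ee^{t_k}\le4(1+a_k)$. Then \eqref{eq:progress2} implies
  $\Delta_k\ge t_k-\ln8$. We use this for $t_k\ge5$ and \eqref{eq:progress1} for
  $t_k<5$, and obtain
  \begin{equation*}
    \Delta_k\ge\tfrac1{20}\min\{t_k^2,t_k\}.
  \end{equation*}
  Here $t_k\ge s_k/(3\sqrt\kappa)$, since $Q_k\le\kappa$. Moreover, either
  $s_k=K$, or else $t_k\ge\ln(\ee+a_k)\ge1$. In both cases
  $\Delta_k\ge s_k\bar K/(180\kappa)$. These steps therefore use at most
  $360\kappa\ell/\bar K$ calls in total, and at most $360\kappa\ell/(K\bar K)$ of
  them have $s_k=K$.

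  If $s_k<K$, then \eqref{eq:progress2} gives $a_{k+1}\le4a_k/(\ee+a_k)^2+1<2$,
  and also $\Delta_k\ge1/20$. Hence there are at most $C$ steps with $a_k>1$ and
  $s_k<K$.

  \emph{Steps with $a_k\le1$.} Now we use $Q_k\le1+a_k\kappa$ and
  $t_k\ge\min\{1,K/(3\sqrt{Q_k})\}$. By \eqref{eq:progress1} and
  \eqref{eq:parameters},
  \begin{equation}\label{eq:smallsteps}
    \frac1{\Delta_k}\le C\Big(\frac1{a_k}+\frac{\kappa}{K^2}\Big),\qquad
    s_k\le\min\big\{K,5\sqrt{1+a_k\kappa}\big\}.
  \end{equation}
  For $i=0,1,\dots$, consider the group of steps with $2^{-i-1}<a_k\le2^{-i}$.
  Apart from the last one, their $\Delta_k$ sum to at most $\ln2$. By
  \eqref{eq:smallsteps}, the group has at most $C(2^i+\kappa/K^2)$ steps, and its
  number of calls is at most
  \begin{equation*}
    C\Big(2^i\sqrt{1+2^{-i}\kappa}+\frac\kappa K\Big)
    \le C\Big(2^i+\sqrt{2^i\kappa}+\frac\kappa K\Big).
  \end{equation*}
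  The group is empty unless $N\ee^{-\ell}/2<2^i<N$, which leaves at most $C\ell$
  values of $i$. Summation gives at most $C(N+\kappa\ell/K^2)$ steps and
  $C(N+\sqrt{\kappa N}+\kappa\ell/K)$ calls. Since $\bar K\le K$, this proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:random}]
  Assumption~\ref{ass:f} implies Assumption~\ref{ass:random}, so
  Theorem~\ref{theorem:main}(ii) gives $n\ge c(\kappa\ell/K^2+N)$ and $T\ge cT_*$.
  For the remaining term, fix $v\in H$ with $\|v\|=R$ and consider the two
  problems with $w^*=\pm v$ in which $f(w,\xi)=\frac{\chi\mu}{2}\|w-w^*\|^2$ with
  probability $1/\chi$, and $f(w,\xi)=0$ otherwise. Both satisfy
  Assumption~\ref{ass:random}. With probability $(1-1/\chi)^n\ge\ee^{-2n/\chi}$,
  all $n$ samples give the zero function, and the output then has the same law for
  both problems. As $\|\hat w-v\|^2+\|\hat w+v\|^2\ge2R^2$, the error is at least
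  $R^2\ee^{-2n/\chi}$. Hence $n\ge\chi\ell/2$.

  For the upper bound, apply \eqref{eq:inner} to
  $\phi_k=\alpha_kf(\cdot,\xi^k)+\frac12\|\cdot-w^k\|^2$ with $Q_k=1+\alpha_kL$.
  Start from $w^1=0$ and $r_1=R^2$, and choose
  \begin{gather*}
    a_k=\alpha_k\mu=\min\Big\{\frac1{2\chi},\frac{r_k}{16N\eps}\Big\},\qquad
    s_k=\min\big\{K,\lceil3\sqrt{Q_k}\rceil\big\},\\
    r_{k+1}=(1-\theta_ka_k/8)r_k,\qquad \theta_k=\theta(s_k,Q_k),
  \end{gather*}
  where $a_k=1/(2\chi)$ if $N=0$. Stop when $r_{k+1}\le\eps$.

  The function $\phi_k$ is $m$-strongly convex with $m=1+\alpha_k\mu_{\xi^k}$. Put
  $b=1-1/m\in[0,1]$, $d=w^k-w^*$ and $g=\nabla f(w^*,\xi^k)$. Then
  $\E_{\xi^k}[b]\ge a_k-\chi a_k^2\ge a_k/2$ and
  $\|d-\alpha_kg\|^2\ge\frac12\|d\|^2-\alpha_k^2\|g\|^2$. Consequently,
  \begin{align*}
    \E_{\xi^k}\big[\|\nabla\phi_k(w^*)\|^2/m\big]
    &=\E_{\xi^k}\big[\|d-\alpha_kg\|^2\big]-\E_{\xi^k}\big[b\|d-\alpha_kg\|^2\big]\\
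    &\le(1-a_k/4)\|d\|^2+2\alpha_k^2\sigma^2 .
  \end{align*}
  Since $2\alpha_k^2\sigma^2\le a_kr_k/8$, Lemma~\ref{lem:inner} and induction
  give $\E[\|w^k-w^*\|^2]\le r_k$.

  The bounds \eqref{eq:smallsteps} hold as before, now for
  $\Delta_k=\ln(r_k/r_{k+1})\ge\theta_ka_k/8$. Group the steps according to
  $2^i\eps<r_k\le2^{i+1}\eps$, where $0\le i<\ell/\ln2$. In group $i$, the number
  $1/a_k$ is within a universal factor of $D_i=\chi+2^{-i}N$. The group thus has
  at most $C(D_i+\kappa/K^2)$ steps and $C(D_i+\sqrt{\kappa D_i}+\kappa/K)$ calls.
  Summing over $i$ and using $\chi\le\sqrt{\kappa\chi}$ gives both upper bounds.
  Finally, $\sqrt{\kappa\chi}\,\ell\le\sqrt\chi\,T_*$ in all cases, and
  $\sqrt{\kappa\chi}\,\ell\le T_*$ if $K\le\sqrt{\kappa/\chi}$.
\end{proof}

\begin{remark}
  Without truncation, that is, with $\theta=1$, the recursion
  \eqref{eq:parameters} becomes $r_{k+1}^{-1}=r_k^{-1}+\mu^2/\bar\sigma^2$. Then
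  $\alpha_k=1/(\mu(k-1)+\bar\sigma^2/(\mu R^2))$, a harmonic step size of the kind
  used in~\cite{ESW}, and $\E[\|w^{k+1}-w^*\|^2]\le\bar\sigma^2/(\mu^2k)$. Once
  $\alpha_k\le1/L$, the truncated method uses a bounded number of calls per step.
  The long inner solves are needed only in the stiff initial phase.
\end{remark}

\section{A numerical example}\label{section:numerical}

Theorem~\ref{theorem:exact} contains no unspecified constants, so the size of the
effect can be computed without simulation. Take $\kappa=10^6$ and $\sigma=0$, and
ask for $\eps=10^{-6}R^2$ on quadratic problems. Then
$\gamma\approx2\cdot10^{-3}$. By part (i), the least number of samples is
$n=\lceil\ln(10^3)/\ln\cosh(K\gamma)\rceil$, and the restarted Chebyshev
iteration makes $nK$ calls. By part (ii), no method makes fewer than
$\ln(10^3)/(\gamma\tanh(K\gamma/2))$ calls, however many samples it draws.
Table~\ref{table:example} lists these values.

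\begin{table}[ht]
  \centering
  \renewcommand{\arraystretch}{1.15}
  \begin{tabular}{r|r|r|r}
    $K$ & least $n$ & calls $nK$ & lower bound on calls\\ \hline
    $1$    & $3.45\cdot10^6$ & $3.45\cdot10^6$ & $3.45\cdot10^6$\\
    $10$   & $3.45\cdot10^4$ & $3.45\cdot10^5$ & $3.45\cdot10^5$\\
    $100$  & $348$           & $3.48\cdot10^4$ & $3.47\cdot10^4$\\
    $1000$ & $6$             & $6.00\cdot10^3$ & $4.54\cdot10^3$
  \end{tabular}
  \medskip
  \caption{The bounds of Theorem~\ref{theorem:exact} for $\kappa=10^6$ and
  $\eps=10^{-6}R^2$, rounded to three digits.}
  \label{table:example}
\end{table}

While $K$ is well below $\sqrt\kappa=1000$, ten times more work per sample
divides the total work by ten and the number of samples by a hundred.

\section{Conclusions}\label{section:conclusions}

For smooth, strongly convex samples with bounded variance at the minimum, we have
determined the optimal numbers of samples and gradients for every bound on the
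work per sample. Truncated SPI attains both while storing only a few vectors.
With unrestricted inner solves it needs order $\sqrt\kappa\,\ell+\sqrt{\kappa N}+N$
gradients, whereas every method that uses each sample once needs order
$\kappa\ell+N$. For large $\kappa$, implicit steps therefore save more than a
constant factor precisely when $N\ll\kappa\ell$, and this does not depend on any
special structure of the implicit equation.

Some questions remain. For $K\ge2$, the exact constant is known here only for
quadratic problems. For random convexity constants and $K>\sqrt{\kappa/\chi}$, we
have not determined how the number of calls depends on $\chi$. The lower bounds
use problems of very large dimension, and the upper bounds use the values of
$\mu$, $L$, $\sigma$ and $R$. Finally, the polynomially growing Lipschitz
constants allowed in~\cite{ESW} are not covered by our upper bounds.

\end{document}
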